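# Common Recovery Sequences in Multiobjective Homogenization: Rigidity in the Plane and at Small Contrast, Universality in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of multiobjective problems whose objectives are Dirichlet integrals with linear loads and measurable, uniformly elliptic scalar coefficients. Suppose that each objective epiconverges. The efficient sets then converge, for all loads, to those of the problem formed by the separate limits if and only if the objectives have common recovery sequences. In dimension two this happens exactly when the ratios of the coefficients converge in measure, which forces the limit matrices to be proportional. The same is true in every dimension if one of the coefficients has sufficiently small contrast. In dimension at least three, with large but finite contrast, every tuple of symmetric uniformly elliptic matrix fields is a limit with common recovery sequences. We also prove that, in every dimension, the periodic corrector matrix of a measurable coefficient of small contrast has positive determinant almost everywhere.

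**Key words.** Corrector, epiconvergence, G-convergence, homogenization, multiobjective optimization, Pareto, recovery sequence.

**AMS subject classifications (2020).** 90C29, 49J45, 35B27.

## Introduction

The subject of this paper is whether the limit of a sequence of multiobjective optimization problems can be found one objective at a time.

Lemaire [18] extended the variational properties of epiconvergence to several objectives by requiring a recovery sequence common to all of them. He showed that this requirement is automatic for finite dimensional convex problems whose limit feasible set has an interior point ([18], Proposition 2.1; see also [6]). Later stability theorems, such as those of [5] and [14], likewise start from a convergence assumption on the vector problem as a whole. In homogenization, a principal application of epiconvergence [4], each objective dictates its own oscillations, and one must find out when these can be reconciled. We do this for the basic model, isotropic Dirichlet integrals, with no regularity or periodicity assumption on the coefficients.

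Section 1 shows that for quadratic integrals Lemaire's condition is necessary, as well as sufficient, for the convergence of efficient sets under all loads. Section 2 proves that the homogenized matrix is a strictly superadditive function of non-proportional scalar coefficients, with an estimate, in the plane and at small contrast. In the plane we use a Jacobian bound of Alessandrini and Nesi. In higher dimensions that bound is false in general, and we prove a substitute for small contrast. Section 3 derives the first main result: in these two cases, common recovery sequences exist if and only if the ratios of the coefficients converge in measure.

Section 4 contains the second main result. In dimension at least three, every uniformly elliptic anisotropic problem is a limit, in Lemaire's sense, of isotropic problems of bounded contrast. Thus there is a critical contrast beyond which rigidity fails. It is infinite in the plane, and finite and greater than one in all higher dimensions.

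## 1. Joint Convergence and Efficiency

Let $d\ge2$ and $p\ge2$. Let $\Omega\subset R^d$ be bounded and open, and let $X=H^1_0(\Omega)$ carry its weak topology. We denote by $\mathcal M(\Lambda)$ the set of measurable symmetric matrix fields with $\Lambda^{-1}I\le A\le\Lambda I$. A scalar function $a$ is identified with $aI$. The *contrast* of $A$ is the least ratio $m'/m$ of positive constants with $mI\le A\le m'I$ a.e.

We write $|\cdot|$ for the operator norm, $\varphi_Q$ for the mean of $\varphi$ on $Q$, and $\|\varphi\|_{q,Q}=((|\varphi|^q)_Q)^{1/q}$. The set $Q$ is omitted when it is the unit cube $Q_0$. Positive constants $C,\theta$ depend only on $d$ and $\Lambda$, and $C_d$ only on $d$. They may change from line to line.

Given $A^1,\dots,A^p\in\mathcal M(\Lambda)$ and loads $g_1,\dots,g_p\in H^{-1}(\Omega)$, let $P=(X,f)$ be the problem with objectives
$$f_i(u)=\int_\Omega A^i\nabla u\cdot\nabla u-2\langle g_i,u\rangle .$$
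It is *isotropic* if all the $A^i$ are scalar. By strict convexity its weak and strong efficient sets coincide. This set $E(P)$ consists of the minimizers $u^y$ of $y\cdot f$, for $y$ in the unit simplex ([18], Proposition 1.2). The problems $P_n=(X,f^n)$ have coefficients $A_n^i\in\mathcal M(\Lambda)$ and the same loads.

**DEFINITION 1.1** ([18], Definition 2.1). We write $P_n\to P$ if both of the following hold.

1. Every $u\in X$ is the weak limit of one sequence $u_n$ such that $\limsup f_i^n(u_n)\le f_i(u)$ for all $i$.
2. Whenever $u_n\rightharpoonup u$, we have $\liminf f_i^n(u_n)\ge f_i(u)$ for all $i$.

The loads play no role in this definition. For a single objective it is G-convergence of the coefficients, written $A_n\xrightarrow{G}A$. Equivalently, the solutions of the corresponding Dirichlet problems converge weakly for every load.

We use the following classical facts. For the first three see [4, 12, 16].

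**(G1)** G-convergence makes $\mathcal M(\Lambda)$ a compact metrizable space. It is implied by a.e. convergence, passes to open subsets, and commutes with affine changes of variables.

**(G2)** Suppose that $A_n\xrightarrow{G}A$, that $v_n\rightharpoonup v$ in $H^1(Q)$, and that $\operatorname{div}(A_n\nabla v_n)=0$ in a cube $Q\subset\Omega$. Then $A_n\nabla v_n\rightharpoonup A\nabla v$ in $L^2(Q)$.

**(G3)** Let $A$ be $Q_0$-periodic. The *corrector* $u_\xi$ solves $\operatorname{div}(A\nabla u_\xi)=0$ with $u_\xi-\xi\cdot x$ periodic. Define the corrector matrix by $J_A\xi=\nabla u_\xi$. Then $A(n\,\cdot)\xrightarrow{G}A^h:=\int_{Q_0}AJ_A$. Moreover $A^h\xi\cdot\xi$ is the minimum of $\int_{Q_0}A\nabla u\cdot\nabla u$ over all $u$ with $u-\xi\cdot x$ periodic, and it is attained at $u_\xi$.

**(G4)** (Marino and Spagnolo [19].) Every element of $\mathcal M(\Lambda)$ is a G-limit of scalar functions in $\mathcal M(\Lambda')$, where $\Lambda'=\Lambda'(d,\Lambda)$.

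**(G5)** (Meyers [20].) If $A\in\mathcal M(\Lambda)$ and $\operatorname{div}(A\nabla v)=\operatorname{div}F$ in a ball $\mathcal B_{2r}$, then
$$\|\nabla v\|_{q,\mathcal B_r}\le C\big(\|\nabla v\|_{2,\mathcal B_{2r}}+\|F\|_{q,\mathcal B_{2r}}\big)$$
for some $q=q(d,\Lambda)>2$. If $|A-I|$ is below a dimensional constant, this holds with $q=20$ and $C=C_d$.

**PROPOSITION 1.1.** *Assume $A_n^i\xrightarrow{G}A^i$ for each $i$. The following are equivalent.*

1. *$P_n\to P$.*
2. *$\sum_iA_n^i\xrightarrow{G}\sum_iA^i$.*
3. *For all loads, $E(P_n)\to E(P)$ in the Hausdorff distance of $L^2(\Omega)$.*
4. *For all loads, $f^n(E(P_n))\to f(E(P))$ in the Hausdorff distance of $R^p$.*

*Proof.* Summation shows that 1 implies 2. Conversely, if $u_n$ is a recovery sequence at $u$ for the sum, then
$$\limsup f_i^n(u_n)\le\sum_jf_j(u)-\sum_{j\ne i}\liminf f_j^n(u_n)\le f_i(u).$$

Assume 1, and let $y_n\to y$ in the simplex. Let $u_n$ minimize $y_n\cdot f^n$, and let $v_n$ be a common recovery sequence at $u^y$. The $u_n$ are bounded in $X$, so $\liminf y_n\cdot f^n(u_n)\ge y\cdot f(u^y)$. Hence $y_n\cdot(f^n(v_n)-f^n(u_n))\to0$. Uniform convexity gives $\|\nabla(u_n-v_n)\|_{L^2}\to0$. Therefore $u_n\to u^y$ in $L^2$, and $f^n(u_n)\to f(u^y)$. Since the simplex is compact, 3 and 4 follow.

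Assume 3 or 4, and let $S$ be the G-limit of a subsequence of $\sum_iA_n^i$. Given $g\in H^{-1}(\Omega)$, let $u,v\in X$ solve
$$-\operatorname{div}\Big(\sum_iA^i\nabla u\Big)=g,\qquad-\operatorname{div}(S\nabla v)=g .$$
Take $g_i=-\operatorname{div}(A^i\nabla u)$, so that $E(P)=\{u\}$. The minimizers of $\sum_if_i^n$ are efficient. Along the subsequence they converge weakly to $v$, and the minimum values converge to $-\langle g,v\rangle$. Either assumption gives $\langle g,v\rangle=\langle g,u\rangle$. As $g$ is arbitrary, the two symmetric solution operators agree, and $S=\sum_iA^i$. □

**REMARK 1.1.**

1. No other tuple of matrix fields can describe the limiting fronts for all loads. Indeed, convergence of the fronts implies convergence of each $\min f_i^n$, and these values identify the G-limits.
2. If $\sum_iA_n^i\xrightarrow{G}S$, the field $D=S-\sum_iA^i$ measures the failure of joint convergence. The least value of $\liminf\sum_i(f_i^n(u_n)-f_i(u))$ over all $u_n\rightharpoonup u$ is $\int_\Omega D\nabla u\cdot\nabla u$.

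For a cube $Q\subset\Omega$, let $A^Q$ be the homogenized matrix of the periodic extension of $A|_Q$. The next lemma reduces our questions to the periodic case.

**LEMMA 1.1.** *For $Q_0$-periodic $A,A'\in\mathcal M(\Lambda)$,*
$$|A^h-(A')^h|\le C\|A-A'\|_1^\theta. \tag{1}$$
*If $A_n\xrightarrow{G}A$ in $\mathcal M(\Lambda)$, then $A_n^Q\to A^Q$. Moreover, for a.e. $x$, $A^Q\to A(x)$ as $Q$ shrinks to its centre $x$.*

*Proof.* By (G5), $\|J_A\|_q\le C$ for some $q>2$. Insert the correctors of $A$ in the minimum problem for $A'$, use Hölder's inequality, and then exchange $A$ and $A'$. This gives (1). Taking $A'=A(x)$ at a Lebesgue point gives the last assertion.

The correctors of $A_n|_Q$, normalized to have mean zero, are bounded in $H^1(Q)$. By (G2), any weak limit solves the periodic problem for $A|_Q$, and the mean fluxes converge. Thus $A_n^Q\to A^Q$. □

## 2. Periodic Estimates

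The constant $\kappa_d>0$ below depends only on $d$. It is decreased finitely many times in this section and is fixed afterwards.

**THEOREM 2.1.** *Let $A$ be measurable, symmetric and $Q_0$-periodic, with $|A-I|\le\kappa\le\kappa_d$, and put $J=J_A$. For every cube $Q$ the mean $J_Q$ is invertible, and*
$$\|JJ_Q^{-1}-I\|_{20,Q}\le C_d\,\kappa. \tag{2}$$
*The function*
$$W(x)=\sup\{|J_Q^{-1}|:\ x\in Q\subset Q_0,\ Q\text{ dyadic}\}$$
*satisfies $\|W\|_6\le C_d$. Furthermore $\det J>0$ a.e., and $\|J^{-1}\|_6\le C_d$.*

*Proof.* We may assume $\kappa>0$. Fix $\xi\ne0$ and a centre for the balls $\mathcal B_r$. Put
$$u=u_\xi,\qquad m_r=(\nabla u)_{\mathcal B_r},\qquad \eta=2^{d/2+4}\kappa\le\tfrac12 .$$
We claim that for all $r>0$,
$$m_r\ne0,\qquad\|\nabla u-m_r\|_{2,\mathcal B_r}\le\eta|m_r|. \tag{3}$$
Testing the equation with $u-\xi\cdot x$ gives $\|\nabla u-\xi\|_2\le2\kappa|\xi|$. By periodicity, (3) therefore holds for all large $r$. It remains to pass from $r$ to $r/2$.

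Let $v$ be harmonic in $\mathcal B_r$ with the boundary values of $u$. The equation and Dirichlet's principle give
$$\|\nabla u-\nabla v\|_{2,\mathcal B_r}\le\kappa\|\nabla u\|_{2,\mathcal B_r}\le2\kappa|m_r|,\qquad\|\nabla v-m_r\|_{2,\mathcal B_r}\le\eta|m_r|.$$
The field $\nabla v-m_r$ is harmonic and has mean zero. Its expansion in homogeneous harmonic polynomials shows that its normalized norm on $\mathcal B_{r/2}$ is at most half of that on $\mathcal B_r$. Hence
$$\|\nabla u-m_r\|_{2,\mathcal B_{r/2}}\le\big(\tfrac12\eta+2^{d/2+1}\kappa\big)|m_r|=\tfrac58\eta|m_r|.$$
In particular $|m_{r/2}|\ge\frac58|m_r|$, and (3) follows at $r/2$.

Given a cube $Q$, let $\mathcal B_r$ be its circumscribed ball and put $m=m_{2r}$. Apply (G5) to $u-m\cdot x$, with $F=(I-A)m$. We obtain $\|J\xi-m\|_{20,Q}\le C_d\kappa|m|$. For small $\kappa_d$ this gives $|J_Q\xi|\ge|m|/2>0$, and
$$\|J\xi-J_Q\xi\|_{20,Q}\le C_d\kappa|J_Q\xi| .$$
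So $J_Q$ is invertible, and the choices $\xi=J_Q^{-1}e_k$ give (2).

Call *successors* of a dyadic cube $Q$ the maximal dyadic cubes $Q'\subset Q$ such that $|J_{Q'}J_Q^{-1}-I|>1/4$. By (2), their total volume is at most $4C_d\kappa|Q|\le2^{-7}|Q|$. The dyadic parent $Q''$ of a successor $Q'$ satisfies
$$|J_{Q''}J_Q^{-1}-I|\le\tfrac14,\qquad|J_{Q'}J_{Q''}^{-1}-I|\le2^dC_d\kappa\le\tfrac14. \tag{4}$$
Thus $|J_{Q'}^{-1}|\le(4/3)^2|J_Q^{-1}|\le2|J_Q^{-1}|$.

Start from $Q_0$, where $J_{Q_0}=I$, and take successors repeatedly. The cubes of generation $k$ have total volume at most $2^{-7k}$, and $W\le2^k$ outside their union. This bounds $\|W\|_6$.

The second inequality in (4) holds for every dyadic cube and its parent. Hence $\det J_Q>0$ for every dyadic $Q\subset Q_0$. Lebesgue's differentiation theorem now gives $|J^{-1}|\le W$ and $\det J>0$ a.e. □

**REMARK 2.1.**

1. For $d=2$, positivity of $\det J_A$ holds at every contrast [1]. We shall use the quantitative form in [2], Section 4: for periodic $A\in\mathcal M(\Lambda)$ and measurable $V\subset Q_0$,
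$$\int_V\det J_A\ge C^{-1}|V|^{\nu},\qquad\nu=\nu(\Lambda)>0. \tag{5}$$
2. In higher dimensions the determinant is nonnegative for laminates [10], but it can change sign for other microstructures [8]. For general solutions, small contrast does not prevent the Jacobian from vanishing on an open set; see [17] and [3], Remark 4.2. Theorem 2.1 uses the affine behaviour of correctors at infinity.
3. The proof of (3) is an iteration of Campanato type. Renormalizing a system of solutions by a matrix at each scale is also the idea of the transformation theorem of Cheeger and Naber [11]. The stopping argument is of John–Nirenberg type.

**THEOREM 2.2.** *Let $A$ and $B=cA$ be $Q_0$-periodic elements of $\mathcal M(\Lambda)$, where $c$ is a scalar function. Put*
$$\delta=\operatorname{tr}\big[(A+B)^h-A^h-B^h\big].$$

1. *If the contrast of $A$ is at most $1+\kappa_d$, then $\|c-c_{Q_0}\|_{3/2}^2\le C\delta$.*
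2. *If $d=2$, then $\|c-c_{Q_0}\|_1\le C\delta^\theta$, with no smallness assumption.*

*Proof.* The minimum property in (G3) gives
$$\delta=\sum_k\Big(\|A^{1/2}(J_{A+B}-J_A)e_k\|_2^2+\|B^{1/2}(J_{A+B}-J_B)e_k\|_2^2\Big)\ge\frac1{2\Lambda}\|J_A-J_B\|_2^2.$$
Write $J=J_A$, $F=AJ$ and $R=B(J_B-J_A)$. Then
$$\|R\|_2\le C\sqrt\delta, \tag{6}$$
and the columns of both $F$ and $cF+R=BJ_B$ are divergence free.

1\. Dividing $A$ and $B$ by a constant, we may assume $|A-I|\le\kappa_d$. Fix a dyadic cube $Q\subset Q_0$ and put $Z=FJ_Q^{-1}-I$. By (2), $\|Z\|_{20,Q}\le C_d\kappa_d$. The columns of
$$(c-c_Q)I+(c-c_Q)Z+RJ_Q^{-1}$$
are divergence free.

We use the following form of Nečas' inequality: if $\partial_kc=\operatorname{div}V_k$ in $Q$ for each $k$, then $\|c-c_Q\|_{5/4,Q}\le C_d\sum_k\|V_k\|_{5/4,Q}$. It is dual to the bounded solvability of the divergence equation in $W_0^{1,5}(Q)$ [7]. Since $\frac45=\frac34+\frac1{20}$, it yields
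$$\|c-c_Q\|_{1,Q}\le C_d\kappa_d\|c-c_Q\|_{4/3,Q}+C_d|J_Q^{-1}|\,\|R\|_{5/4,Q}. \tag{7}$$

Let $\varphi=c-c_{Q_0}$. Taking suprema over the dyadic cubes containing $x$, define
$$\varphi^\#(x)=\sup\|\varphi-\varphi_Q\|_{1,Q},\qquad M_q\varphi(x)=\sup\|\varphi\|_{q,Q}.$$
By (7),
$$\varphi^\#\le C_d\kappa_d\,M_{4/3}\varphi+C_d\,W\,M_{5/4}R.$$
Since $\varphi$ has mean zero, the dyadic Fefferman–Stein inequality on a cube [13] gives $\|\varphi\|_{3/2}\le C_d\|\varphi^\#\|_{3/2}$. The operator $M_q$ is bounded on $L^r$ for $r>q$. Hence, by Hölder's inequality,
$$\|\varphi\|_{3/2}\le C_d\kappa_d\|\varphi\|_{3/2}+C_d\|W\|_6\|R\|_2.$$
For small $\kappa_d$ the first term on the right is absorbed. Theorem 2.1 and (6) finish the proof.

2\. For periodic divergence free $L^2$ fields in the plane, the mean of the cross product is the cross product of the means. Therefore, for unit vectors $\xi$,
$$A^h\xi\times B^h\xi=\int_{Q_0}F\xi\times(cF+R)\xi=\int_{Q_0}F\xi\times R\xi=O(\sqrt\delta).$$
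With $N=(A^h)^{-1}B^h$, this says that
$$N_{21}\xi_1^2+(N_{22}-N_{11})\xi_1\xi_2-N_{12}\xi_2^2=O(\sqrt\delta).$$
So $B^h-tA^h=O(\sqrt\delta)$, where $t=N_{11}$ and $|t|\le C$.

The matrix $(c-t)F+R$ has divergence free columns and mean $B^h-tA^h$. The integral of its determinant is thus $O(\delta)$. Expand this determinant, and use (6), $\|F\|_2\le C$, $\delta\le C$ and $\det J\ge0$. We find
$$\int_{Q_0}(c-t)^2\det J\le C\sqrt\delta .$$
By (5), the set $\{|c-t|>s\}$ has measure at most $C(\sqrt\delta/s^2)^{1/\nu}$. Consequently
$$\|c-c_{Q_0}\|_1\le2\|c-t\|_1\le2s+C(\sqrt\delta/s^2)^{1/\nu}.$$
Take $s=\delta^{1/8}$, or let $s\to0$ if $\delta=0$. □

**REMARK 2.2.** In part 1, the function $c$ need not be close to a constant. The exponent 2 is optimal: if $A=I$ and $c=1\pm\epsilon$ on two equal layers, then $\delta=\epsilon^2/2$. For the recovery of an isotropic coefficient from regular nondegenerate fields, see [9]. The use of the sharp maximal function in elliptic perturbation estimates follows Iwaniec [15].

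## 3. Main Rigidity Results

We return to arbitrary sequences. The first theorem compares, point by point, the defect of Remark 1.1 with the oscillation of the ratio of two coefficients. Its convergence assumptions always hold along a subsequence.

**THEOREM 3.1.** *Let $A_n$ and $B_n=c_nA_n$ belong to $\mathcal M(\Lambda)$, with $c_n$ scalar. Assume that $A_n$, $B_n$ and $A_n+B_n$ G-converge to $A$, $B$ and $A+B+D$. Assume also that $c_n\rightharpoonup c$ and $|c_n-c|\rightharpoonup\omega$ in the weak-star topology of $L^\infty(\Omega)$. Then, a.e. in $\Omega$:*

1. *$|B-cA|+|D|\le C\omega^\theta$;*
2. *if $d=2$, then $\omega\le C(\operatorname{tr}D)^\theta$;*
3. *if every $A_n$ has contrast at most $1+\kappa_d$, then $\omega^2\le C\operatorname{tr}D$.*

*Proof.* Let $x$ be a Lebesgue point of $A,B,D,c,\omega$. Write $\lim_Q$ for the limit as a cube $Q$ shrinks to its centre $x$. Put $D_{n,Q}=(A_n+B_n)^Q-A_n^Q-B_n^Q$. By Lemma 1.1,
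$$\lim_Q\lim_n\,(A_n^Q,B_n^Q,D_{n,Q})=(A(x),B(x),D(x)).$$
Since $(c_n)_Q\to c_Q$, the triangle inequality gives
$$\lim_Q\limsup_n\|c_n-c(x)\|_{1,Q}=\lim_Q\limsup_n\|c_n-(c_n)_Q\|_{1,Q}=\omega(x).$$
For 1, apply (1) on $Q$ to compare $B_n$ with $c(x)A_n$, and $A_n+B_n$ with $(1+c(x))A_n$. For 2 and 3, apply Theorem 2.2 on $Q$, where $\delta=\operatorname{tr}D_{n,Q}$. In each case let $n\to\infty$ and then shrink $Q$. □

**THEOREM 3.2.** *Let $A_n^i\in\mathcal M(\Lambda)$ G-converge to $A^i$ for $i=1,\dots,p$. Suppose that $A_n^i=c_n^iA_n^1$ with scalar functions $c_n^i$, as is the case for isotropic problems. Assume that $d=2$, or that every $A_n^1$ has contrast at most $1+\kappa_d$.*

*Then the four properties of Proposition 1.1 hold if and only if each $c_n^i$ converges in measure to a function $c^i$. In that case $A^i=c^iA^1$.*

*Convergence of the ratios implies these properties and identities in every dimension and at every contrast.*

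*Proof.* Suppose that the ratios converge. Apply Theorem 3.1(1), with $A_n=A_n^1$ and $\omega=0$, first to $B_n=A_n^i$ and then to $B_n=\sum_iA_n^i$, passing to subsequences as needed. It gives $A^i=c^iA^1$, and shows that every G-cluster point of the sums equals $\sum_ic^iA^1$. This is property 2 of Proposition 1.1.

Conversely, suppose that $P_n\to P$, and fix $i$. The common recovery sequences show that $A_n^1+A_n^i\xrightarrow{G}A^1+A^i$. So every subsequence has a further subsequence to which Theorem 3.1 applies with $D=0$. Along it $\omega=0$, so $c_n^i$ converges in $L^1$ to some $c$, and $A^i=cA^1$. This identity determines $c$. Hence the whole sequence converges. □

**COROLLARY 3.1.** *Let $d=2$. A problem $P$ is a limit, in the sense of Definition 1.1, of isotropic problems with uniform ellipticity bounds if and only if $A^1(x),\dots,A^p(x)$ are proportional for a.e. $x$.*

*Proof.* Necessity is part of Theorem 3.2. If $A^i=c^iA^1$, choose scalar $a_n\xrightarrow{G}A^1$ by (G4) and put $A_n^i=c^ia_n$. By Theorem 3.1(1), $A_n^i\xrightarrow{G}A^i$, and Theorem 3.2 applies. □

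**REMARK 3.1.** For periodic scalar coefficients $a^i(nx)$ in the plane, homogenizing the objectives separately gives the correct limiting efficient sets for all loads only when every ratio $a^i/a^1$ is constant.

## 4. Approximation by Isotropic Problems in Higher Dimensions

In this section $d\ge3$. We show that the restriction in Corollary 3.1 disappears completely.

**THEOREM 4.1.** *Let $d\ge3$. For every $\Lambda$ there is $\Lambda'=\Lambda'(d,p,\Lambda)$ with the following property. For arbitrary $A^1,\dots,A^p\in\mathcal M(\Lambda)$, there are isotropic problems $P_n$ with coefficients in $\mathcal M(\Lambda')$ such that $P_n\to P$. In particular, their efficient sets and fronts converge to those of $P$ for all loads.*

The proof uses a periodic medium whose correctors map an infinite twisted column onto a strip of a helicoid. Inside the column the correctors are constant in one direction. The objectives can therefore be layered differently in that direction without disturbing them.

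The intermediate layered media do not have common recovery sequences. For this reason we keep track of the sum of the coefficients as a separate component.

**DEFINITION 4.1.** A *system* is a tuple $(A^0,A^1,\dots,A^p)$ of matrix fields. Let $\mathcal K(\Lambda)$ be the closure, under componentwise G-convergence, of the systems
$$\Big(\sum_{i=1}^pa^i,\ a^1,\dots,a^p\Big),\qquad a^i\in\mathcal M(\Lambda)\text{ scalar}.$$
Let $\mathcal K_0(\Lambda)$ be the set of its constant elements. A family of constant systems is *reachable* if it is contained in a single $\mathcal K_0(\Lambda)$.

By (G1), $\mathcal K_0(\Lambda)$ is compact and does not depend on $\Omega$. By Proposition 1.1, our task is to prove that $(\sum_iA^i,A^1,\dots,A^p)\in\mathcal K(\Lambda')$.

**LEMMA 4.1.**

1. *A measurable system with values in $\mathcal K_0(\Lambda)$ belongs to $\mathcal K(\Lambda)$. If it is periodic, its componentwise homogenized system belongs to $\mathcal K_0(\Lambda)$.*
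2. *The constant systems $(c^iA)_{i=0}^p$, with $c^0=\sum_{i\ge1}c^i$, form a reachable family when $c^1,\dots,c^p$ and $A$ range over compact sets of positive numbers and positive definite matrices.*
3. *The images of a reachable family under $(A^i)\mapsto(TA^iT^\top)$, with $T$ in a compact set of invertible matrices, form a reachable family.*

*Proof.* 1. For systems that are constant on the cubes of a grid, glue together the approximating sequences. Compactness and locality in (G1) identify the limit. A measurable system with values in $\mathcal K_0(\Lambda)$ is an a.e. limit of such systems. The periodic assertion follows from (G3).

2\. Choose scalar $a_n\xrightarrow{G}A$ by (G4), and use $c^ia_n$.

3\. The change of variables $x\mapsto Tx$ turns the scalar approximants $a_n^i$ into $a_n^i(T^{-1}x)TT^\top$. By 1 and 2, all these systems lie in a single closed set $\mathcal K(\Lambda')$. □

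**LEMMA 4.2.** *Let the numbers $q_k^i$, for $1\le i\le p$ and $k\in\{1,\dots,d\}\setminus\{2\}$, range over a compact subinterval of $(0,\infty)$. Put $q_k^0=\sum_{i\ge1}q_k^i$. There are numbers $q_2^0,\dots,q_2^p$, depending continuously on these data, such that the systems*
$$\big(\operatorname{diag}(q_1^i,\dots,q_d^i)\big)_{i=0}^p$$
*form a reachable family.*

*Proof.* For a sufficiently small fixed $\eta>0$, the equations
$$c_k^i+\eta\sum_{l\ne2}c_l^i=(d-1)q_k^i\qquad(k\ne2)$$
have unique solutions, which lie in a compact subset of $(0,\infty)$. By linearity, $c_k^0=\sum_{i\ge1}c_k^i$.

Divide $Q_0$ into $d-1$ equal layers normal to $e_2$, indexed by $k\ne2$. Fill layer $k$ with the system $(c_k^i(\eta I+e_k\otimes e_k))_i$. The homogenized matrices are diagonal. Their second entries are harmonic means, and their other entries are arithmetic means, equal to the prescribed numbers. Now apply Lemma 4.1. □

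Identify $R^2$ with the complex plane, with imaginary unit $\mathrm i$. Introduce the volume-preserving *twisted coordinates*
$$\Psi(x,y,z)=\big(e^{\mathrm iz}(x+\mathrm iy),z\big).$$
A field $M$ in these coordinates represents the field $(D\Psi\,M\,D\Psi^\top)\circ\Psi^{-1}$ in Cartesian coordinates. We write $r$ for the distance to the third axis, which is the same in both coordinate systems.

**LEMMA 4.3.** *There are $\epsilon,r_0\in(0,1)$ and a bounded, symmetric, uniformly elliptic field $A$ on $R^3$, of period $4\pi$ in each variable, with the following property. In twisted coordinates, on $\{|x|,|y|<r_0\}\times R$, the field is*
$$\operatorname{diag}(1+x^2/2,\ \epsilon^2+y^2/2,\ 1),$$
*and its correctors $u_k=u_{e_k}$ are*
$$u_1=x\cos z,\qquad u_2=x\sin z,\qquad u_3=z. \tag{8}$$

*Proof. Step 1: reduction to two variables.* Consider fields independent of $z$,
$$M=\begin{pmatrix}G&\beta\\ \beta^\top&\gamma\end{pmatrix},$$
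where $G$ is a symmetric $2\times2$ matrix. The functions $u_1+\mathrm iu_2=e^{\mathrm iz}w(x,y)$ and $u_3=z$ solve $\operatorname{div}(M\nabla u)=0$ provided that
$$\operatorname{div}\beta=0,\qquad\operatorname{div}(G\nabla w)+2\mathrm i\,\beta\cdot\nabla w=\gamma w. \tag{9}$$
Fix $G=\operatorname{diag}(1+x^2/2,\epsilon^2+y^2/2)$. The field $M_0=\operatorname{diag}(G,1)$ solves (9) with $w=x+\mathrm iy$.

*Step 2: making $w$ real near the origin.* Put $s=x^2$ and $t=y/\epsilon$. On functions of $(s,t)$, the operator $\operatorname{div}(G\nabla\,\cdot)$ becomes
$$L=(4s+2s^2)\partial_s^2+(2+3s)\partial_s+(1+t^2/2)\partial_t^2+t\partial_t .$$
We regard $L$ as an operator on the whole $(s,t)$-plane. Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal 1 near 0. Set
$$\psi=t\,(1-\chi(s)\chi(t)),\qquad h=\tfrac12(\psi-L\psi),\qquad\zeta=s+\epsilon^2\psi^2.$$
Since $Lt=t$, the function $h$ is supported in $(-1,1)^2$. Both $\psi$ and $h$ vanish near the origin.

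For a function $\lambda(s,t)$ to be chosen, take
$$w=x+\mathrm i\epsilon\psi,\qquad\beta=(\epsilon\lambda_t,\,-2\epsilon^2x\lambda_s),\qquad\gamma=1-4\epsilon^2(\lambda_t\psi_s-\lambda_s\psi_t).$$
Then $\operatorname{div}\beta=0$. We also have $\beta\cdot\nabla(\epsilon\psi)=2\epsilon^2x(\lambda_t\psi_s-\lambda_s\psi_t)$, so the real part of the second equation in (9) holds. Its imaginary part is $L\psi+2\lambda_t=\gamma\psi$, that is,
$$\zeta_s\lambda_t-\zeta_t\lambda_s=h. \tag{10}$$

For small $\epsilon$ we have $\frac12\le\zeta_s\le\frac32$, so $(\zeta,t)$ are global coordinates on the $(s,t)$-plane. Express $h/\zeta_s$ in these coordinates and define
$$\mu(\zeta,t)=\int_0^t(h/\zeta_s)(\zeta,t')\,dt',\qquad\lambda(s,t)=\mu(\zeta(s,t),t).$$
This solves (10). The integrand is supported in $(-1,2)\times(-1,1)$ and is bounded in $C^1$ uniformly in $\epsilon$. Thus $\nabla\mu$ is uniformly bounded, and $\mu$ vanishes for $\zeta\ge2$ and near the origin.

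Where $s=x^2$ and $\zeta\le2$, both $|x|$ and $\epsilon|\psi|$ are at most $\sqrt2$. Since $\nabla\psi$ is bounded, it follows that $\lambda_t$, $\lambda_s$ and $x\lambda_s$ are bounded on the $(x,y)$-plane, uniformly in $\epsilon$. Multiplying $M$ on both sides by $\operatorname{diag}(1,1/\epsilon,1)$ therefore gives
$$\operatorname{diag}(1+x^2/2,\ 1+t^2/2,\ 1)+O(\epsilon).$$
Fix $\epsilon$ so small that $M$ is positive definite everywhere.

We now have a smooth solution of (9). Near the origin, $M=M_0$ and $w=x$. For $r\ge2$, $M=M_0$ and $w=x+\mathrm iy$.

*Step 3: cutting off the field.* Let $\rho\in C_c^\infty(-4,4)$ be even and equal to 1 on $[-3,3]$. The function $k(x)=\int_{-\infty}^xx'\rho(x')\,dx'$ is supported in $(-4,4)$ and equals $k(0)+x^2/2$ on $[-3,3]$. Choose $\Phi\in C_c^\infty((-4,4)^2)$, quadratic on $[-3,3]^2$, such that on this square
$$\operatorname{cof}D^2\Phi=\operatorname{diag}(1-k(0),\ \epsilon^2-k(0)).$$
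Let $M_1$ have the blocks
$$G_1=\operatorname{diag}\big(k(x)\rho(y),\ \rho(x)k(y)\big)+\operatorname{cof}D^2\Phi,\qquad\beta_1=0,\qquad\gamma_1=\rho(x)\rho(y).$$
The cofactor matrix of a Hessian is divergence free, so $M_1$ solves (9) with $w=x+\mathrm iy$. Also $M_1=M_0$ on $[-3,3]^2$.

The field $M-M_0+M_1$ equals $M$ on that square and equals $M_1$ for $r\ge2$. Hence it solves (9) everywhere, with the function $w$ of Step 2. Let $\tilde A$ be its Cartesian expression. This field is bounded, $2\pi$-periodic in $z$, zero for $r\ge6$, and uniformly positive definite for $r\le3$. For $r\ge2$, the functions $u_1,u_2,u_3$ are the Cartesian coordinates.

*Step 4: restoring ellipticity.* Let $\phi$ be a radial function in the plane with
$$\phi'(r)=0\ \ (r\le2),\qquad\phi'(r)=3(r-2)\ \ (2\le r\le3),\qquad\phi'(r)=r\ \ (r\ge3).$$
In Cartesian coordinates put $H=\operatorname{diag}(\operatorname{cof}D^2\phi,\ 1_{\{r>2\}})$. This field is bounded, positive semidefinite and divergence free. It vanishes for $r<2$ and equals $I$ for $r>3$. Thus $H\nabla u_k=He_k$ is divergence free.

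For a large constant $b$, the field $A=\tilde A+bH$ is uniformly elliptic and has the solutions $u_1,u_2,u_3$. It equals $bI$ for $r\ge6$. Since $6<2\pi$, we can extend both $A$ and the map $(u_1,u_2,u_3)-\mathrm{id}$ periodically from $(-2\pi,2\pi)^3$. □

**PROPOSITION 4.1.** *For every $\bar\tau>0$, the constant systems given by*
$$A^i=I+\tau_i\,e\otimes e\quad(1\le i\le p),\qquad A^0=\sum_{i\ge1}A^i,$$
*where $|e|=1$ and $0\le\tau_i\le\bar\tau$, form a reachable family.*

*Proof.* Take $A$ from Lemma 4.3. If $d>3$, extend $A$ and $\Psi$ by the identity in the remaining variables, whose correctors are then the coordinate functions. For $0<r_1\le r_0$ put
$$\sigma(x)=\frac{2\pi^2(x^2-r_1^2)}{r_0r_1},\qquad\ell=\frac{4\pi^2}{r_0r_1},$$
so that $\sigma'(x)=\ell x$. Choose $r_1$ so small that $\bar\tau|\sigma|\le\frac12$ on $[-r_1,r_1]$.

Define a periodic system $(B^i)$ as follows. Outside the column $\{|x|<r_1,\ |y|<r_0\}$ and its periodic copies, it is $(pA,A,\dots,A)$. Inside the column, in twisted coordinates, it is the system of Lemma 4.2 with
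$$q_1^i=1+x^2/2+\tau_i\sigma(x),\qquad q_3^i=1+\tau_i\ell,\qquad q_k^i=1\quad(k\ge4)$$
for $i\ge1$. By Lemmas 4.1 and 4.2, all values of all these systems lie in a single $\mathcal K_0(\Lambda')$.

Let $N=\operatorname{diag}(\sigma,0,\ell,0,\dots,0)$ in the column, and let $N=0$ in the rest of the cell. By (8), $\partial_yu_k=0$ in the column, so the entries $q_2^i$ do not affect the fluxes. In twisted coordinates, therefore,
$$(B^i-A)\nabla u_k=\tau_iN\nabla u_k\quad(i\ge1),\qquad(B^0-pA)\nabla u_k=\sum_{i\ge1}\tau_i\,N\nabla u_k. \tag{11}$$
In the column,
$$N\nabla(u_1+\mathrm iu_2)=e^{\mathrm iz}(\sigma,0,\mathrm i\sigma',0,\dots,0),\qquad N\nabla u_3=\ell e_3,$$
and $N\nabla u_k=0$ for $k\ge4$. These fields have zero divergence. Their normal components vanish on the boundary of the column, because $\sigma(\pm r_1)=0$. Hence the $u_k$ are the correctors of every $B^i$.

We next compute the cell means of $N\nabla u_j\cdot\nabla u_k$. Those with $j\ne k$ vanish after integration in $z$. Those with $j=k\in\{1,2\}$ are multiples of
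$$\int_{-r_1}^{r_1}(\sigma+x\sigma')\,dx=0.$$
The mean for $j=k=3$ is $4r_0r_1\ell/(4\pi)^2=1$, and the remaining ones are zero. By (11),
$$(B^i)^h=A^h+\tau_i\,e_3\otimes e_3\quad(i\ge1),\qquad(B^0)^h=\sum_{i\ge1}(B^i)^h.$$
These systems form a reachable family by Lemma 4.1(1).

Finally apply Lemma 4.1(3) with $T=O(A^h)^{-1/2}$, where $O$ is orthogonal and $Te_3$ is parallel to $e$. This replaces $A^h$ by $I$ and $e_3\otimes e_3$ by a fixed positive multiple of $e\otimes e$. Since $\bar\tau$ was arbitrary, the assertion follows. □

*Proof of Theorem 4.1.* By Lemma 4.1(1), it suffices to show that the constant systems $(\sum_iA^i,A^1,\dots,A^p)$ with $\Lambda^{-1}I\le A^i\le\Lambda I$ form a reachable family. Put $\alpha=1/(2\Lambda)$.

The convex cone generated by the matrices $v\otimes v$, $v\in\mathbb Z^d$, is dense in the positive semidefinite cone. Each positive definite matrix is therefore interior to a cone generated by finitely many of them. By compactness, there are nonzero $v_1,\dots,v_m\in\mathbb Z^d$, depending only on $d$ and $\Lambda$, such that
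$$A^i=\alpha I+\sum_{k=1}^mt_k^i\,v_k\otimes v_k,\qquad t_k^i\ge0.$$
Taking traces gives $t_k^i\le d\Lambda$.

In the torus $R^d/\mathbb Z^d$, choose pairwise disjoint closed lines with directions $v_1,\dots,v_m$. This is possible because two such lines meet only when their relative offset lies in a subtorus of dimension at most $2<d$. Take disjoint tubular neighbourhoods $V_k$ of these lines, and put
$$B^i=\alpha I+\sum_k\frac{t_k^i}{|V_k|}\,1_{V_k}\,v_k\otimes v_k\quad(i\ge1),\qquad B^0=\sum_{i\ge1}B^i.$$
By Proposition 4.1 and Lemma 4.1(3), the values of these systems form a reachable family.

Each $V_k$ is invariant under translation along $v_k$, so the columns of $B^i$ are divergence free. Its correctors are thus linear, and $(B^i)^h$ is its mean. This mean is $A^i$ for $i\ge1$, and $\sum_iA^i$ for $i=0$. Lemma 4.1(1) and Proposition 1.1 complete the proof. □

**COROLLARY 4.1.** *Let $K_d$ be the supremum of the numbers $K\ge1$ with the following property: whenever isotropic problems with uniform ellipticity bounds converge as in Definition 1.1, and their first coefficients have contrast at most $K$, the ratios of their coefficients converge in measure. Then*
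$$K_2=\infty,\qquad1<K_d<\infty\quad(d\ge3).$$

*Proof.* Theorem 3.2 gives $K_2=\infty$ and $K_d\ge1+\kappa_d$. For $d\ge3$, apply Theorem 4.1 with $A^1=I$ and $A^2=I+e_3\otimes e_3$. These matrices are not proportional. By the last assertion of Theorem 3.2, the ratios of the approximating coefficients cannot converge. □

**REMARK 4.1.** Theorem 4.1 is the multiobjective counterpart of the theorem of Marino and Spagnolo [19]. Their theorem holds in every dimension, whereas Corollary 3.1 shows that its multiobjective counterpart is false in the plane. Elliptic systems of solutions whose Jacobian vanishes on an open set were found by Jin and Kazdan [17]. Lemma 4.3 produces this degeneracy for periodic correctors, along an infinite column that can carry a net flux.

## 5. Conclusion

For quadratic integral objectives, the common recovery sequence in Lemaire's definition is exactly what is needed for efficient sets to converge under all loads. For isotropic objectives in the plane, or when one objective has small contrast, such sequences exist precisely when the ratios of the coefficients do not oscillate. Theorem 3.1 estimates the loss when they do. In dimension at least three, isotropic problems of large finite contrast approximate every uniformly elliptic anisotropic problem, together with its efficient sets.

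We have not determined the value of the critical contrast $K_d$ for $d\ge3$. The rigidity proofs use linear combinations of correctors, and so do not cover nonquadratic objectives.
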